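\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\T}{\intercal}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\kl}{\mathrm{kl}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}

\begin{document}

\title{\bf How many pseudo-variable replicates are needed to tune the Lasso in the worst case?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pseudo-variables can be used to label each model on the Lasso solution path with an estimated false selection rate. Hu, Laber and Stefanski (2018) proved that these labels are asymptotically unbiased under consistent screening. To control the rate at level $\alpha$, they average $B$ replicates and take the smallest of $m$ penalties whose label is at most $\alpha$. We determine how large $B$ must be in the worst case, for Gaussian linear models with a fixed design, $p$ predictors, consistent screening and $n\to\infty$. On an evenly spread grid the required order is $\min(p,\log m)$. If $B$ is a small multiple of this, the tuned model can have false selection rate close to one. So can the model chosen by any other rule that sees only the replicate active sets, even when the grid contains a model that meets the target. For unrestricted $p$ we find the exact limit of the worst-case rate as a function of $(\log m)/B$. With $\alpha=0.2$, $B=20$ and any $100$ penalties, the rate can exceed $0.40$. For fixed coefficients and a fixed Gram matrix satisfying the irrepresentable condition with margin $1/2$, and grids that include a sign-consistent penalty, the required order is the logarithm of the condition number.
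\end{abstract}

\section{Introduction}
\label{sec:intro}

Variable addition is a widely used way to assess a variable selection method: predictors known to be unimportant are offered to the method, and one counts how many it takes \citep{wu2007,barber2015}. Such counts, and related conditional simulations, also give estimates of the false selection rate (FSR) along a whole solution path \citep{hu2018,luo2024}. For the Lasso \citep{tibshirani1996}, \citet{hu2018} screen the predictors, replace the discarded ones by pseudo-variables with the same Gram matrix, and average the proportion of selected pseudo-variables over $B$ replicates. If screening is selection consistent, the bias of this average vanishes uniformly along the path, for every $B$. They then propose to control the FSR by choosing the smallest of $m$ penalties at which the estimate is at most $\alpha$. This rule performs well in their simulations with $B=20$, but their theory does not cover it.

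We determine how far their unbiasedness theorem can be strengthened to a guarantee for the tuned model. We keep their assumptions: a Gaussian linear model, a fixed design and consistent screening. Control does hold as $B\to\infty$. On an evenly spread grid, however, the worst-case excess over $\alpha$ is of order
\[
\min\left\{1,\ \sqrt{\min(p,\log m)/B}\right\},
\]
in the asymptotic sense of Theorem~\ref{thm:dim}. Thus tuning a single scalar over a fine grid can require a number of replicates proportional to the number of predictors. No other rule for choosing a grid point from the replicate active sets avoids this requirement. These lower bounds use nearly collinear designs that change with $n$. We therefore also study fixed coefficients and a fixed Gram matrix under the irrepresentable condition, with a sign-consistent penalty in the grid. The FSR of the tuned model can still be near one, and for a fixed irrepresentable margin of $1/2$ the number of replicates needed is of order $\log\kappa$, where $\kappa$ is the condition number.

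The closest earlier results concern other tuning problems. In conformal risk control, \citet{angelopoulos2024} show with independent Bernoulli losses that a similar rule fails when the loss is not monotone. \citet{aldirawi2026} prove that its worst-case excess risk over arbitrary bounded losses is of order $\{(\log m)/B\}^{1/2}$; see also \citet{angelopoulos2026}. For tuning the Lasso and elastic net across regression problems, \citet{balcan2022,balcan2023} bound the pseudo-dimension of the validation loss, and the latter paper shows that it is of order $p$. Those lower bounds are free to choose the loss curves, or the distribution of the data sets. Here neither is free. All replicates have the same Gram matrix and the same signal, the loss is the false selection proportion, and the only randomness is a rotation of the residual. Our main contribution is a regression model in which this little randomness produces the worst possible behavior. It uses separation of scales, as in the exponentially long Lasso paths of \citet{mairal2012}, and the iterated tent map, as in \citet{telgarsky2016}.

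Section~\ref{sec:meth} fixes notation, states the bounds and describes the construction. Section~\ref{sec:ex} evaluates the bounds at the values of $B$ used by \citet{hu2018}, and Section~\ref{sec:conc} discusses their scope. All proofs are in Section~\ref{sec:proofs}.

\section{Methods}
\label{sec:meth}

\subsection{Setup and notation}

Let $\Y=\X\beta_0+\epsilon$, where $\X\in\mathbb{R}^{n\times p}$ is fixed and $\epsilon\sim N(0,I_n)$. Variables in $A_0=\{j:\beta_{0,j}\ne0\}$ are called important. For a response $y$, let $\widehat A(\lambda;y)$ be the support of the minimizer of
\[
\frac1{2n}\|y-\X\beta\|^2+\lambda\|\beta\|_1 .
\]
We assume that the minimizer is unique for all $y$ and all $\lambda>0$. The false selection proportion is
\[
L(\lambda;y)=\frac{|\widehat A(\lambda;y)\setminus A_0|}{\max\{|\widehat A(\lambda;y)|,1\}},
\]
and the FSR at $\lambda$ is $E\,L(\lambda;\Y)$. Write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function.

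Fix $\alpha\in(0,1)$ and a grid $\Lambda$ of $m$ positive penalties. The procedure of \citet{hu2018} is as follows.
\begin{itemize}
\item[] Step 1 (Screening): Compute an estimate $\widehat A_0$ of $A_0$. Let $P$ be the projection onto the span of the screened columns.
\item[] Step 2 (Pseudo-variables): Factor $(I-P)\X_{\widehat A_0^c}=\sqrt n\,V_0\Omega$, where $V_0$ has orthonormal columns and $PV_0=0$. Replace $\X_{\widehat A_0^c}$ by $P\X_{\widehat A_0^c}+\sqrt n\,V\Omega$, where $V$ is uniformly distributed over matrices with those two properties.
\item[] Step 3 (Estimation): Fit the Lasso to the new design and record the proportion of pseudo-variables in each active set. Average over $B$ independent draws of $V$ to obtain $\bar p(\lambda)$.
\item[] Step 4 (Tuning): Say that $\lambda\in\Lambda$ \emph{passes} if $\bar p(\lambda)\le\alpha$. Let $\widehat\lambda$ be the smallest passing value, and report $\widehat A(\widehat\lambda;\Y)$.
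\end{itemize}
If no value passes we report the empty model; our lower bounds hold under any other convention as well. The quantity of interest is the FSR of the tuned model,
\[
R_n=E\,L(\widehat\lambda;\Y).
\]
Our starting point is the argument behind rotation tests \citep{langsrud2005}.

\begin{lemma}
\label{lem:rot}
Suppose that $A_0$ is used in place of $\widehat A_0$, and identify each pseudo-variable with the variable that it replaces. Then the active set of replicate $b$ is $\widehat A(\lambda;\Y_b)$, where
\[
\Y_b=P\Y+\|(I-P)\Y\|\,U_b,\qquad b=0,\ldots,B,
\]
and $\Y_0=\Y$. The vectors $U_0,\ldots,U_B$ are independent, uniform on the unit sphere of the range of $I-P$, and independent of $T=(P\Y,\|(I-P)\Y\|)$.
\end{lemma}

We write $L_b(\lambda)=L(\lambda;\Y_b)$.

The lower bounds are proved for problems in which screening is easy. Call a sequence of models $(\X,\beta_0)$, indexed by large $n$, \emph{regular} if
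\begin{itemize}
\item[(R1)] $p$ and $A_0$ are fixed, and the columns of $\X$ are linearly independent with squared norm $n$;
\item[(R2)] for some $c>0$ and every $j\in A_0$, the distance from $\X\beta_0$ to the span of the columns other than $j$ is at least $c\sqrt n$.
\end{itemize}
The distance in (R2) is the absolute mean of the least squares $z$-statistic of variable $j$. Thresholding these statistics at $n^{1/4}$ therefore has summable error probabilities, so it gives $\widehat A_0\to A_0$ with probability one. This is the assumption of \citet{hu2018}, and their estimator is asymptotically unbiased along every regular sequence. In all asymptotic statements below, the screening rule is any rule with $\Pr(\widehat A_0\ne A_0)\to0$.

Define the worst-case FSR by
\[
F(p,\Lambda,B)=\sup\ \liminf_{n\to\infty}R_n ,
\]
where the supremum is over regular sequences with at most $p$ variables. We write $F(\infty,\Lambda,B)$ when the number of variables is unrestricted.

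\subsection{Bounding the false selection rate of the tuned model}

Let $\kl(\alpha,q)=\alpha\log(\alpha/q)+(1-\alpha)\log\{(1-\alpha)/(1-q)\}$, and let $q_\alpha(t)$ be the solution $q\in[\alpha,1)$ of $\kl(\alpha,q)=t$. Pinsker's inequality gives $q_\alpha(t)\le\alpha+\sqrt{t/2}$. Lemma~\ref{lem:rot} and standard concentration arguments give the following benchmark.

\begin{theorem}
\label{thm:upper}
There is a universal constant $C$ such that, for all $n$, $p$, $\beta_0$, $\Lambda$, $B$, every screening rule, and every design with unique Lasso solutions,
\[
R_n\le \Pr(\widehat A_0\ne A_0)+\min\left\{q_\alpha\!\left(\frac{1+\log m}{B}\right),\ \alpha+C\sqrt{\frac pB}\right\}.
\]
\end{theorem}

The first term in the minimum uses nothing about the shape of the Lasso path. The next result shows that it is nevertheless asymptotically exact.

\begin{theorem}
\label{thm:grid}
For every grid $\Lambda$ of $m$ points, every $B\ge1$ and every $q\in(0,1)$,
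\[
F(\infty,\Lambda,B)\ge q\left[1-\Pr\{\mathrm{Binomial}(B,q)>\alpha B\}^m\right].
\]
Consequently, if $B\to\infty$ and $(\log m)/B\to t\in(0,\infty)$, then $F(\infty,\Lambda,B)\to q_\alpha(t)$.
\end{theorem}

The proof realizes the Bernoulli losses of \citet{angelopoulos2024} as false selection proportions of the Lasso, and it uses more than $m$ variables. Our main result shows that order $\log m$ variables already give an excess of the same order. Call $\Lambda$ \emph{evenly spread} if no gap between consecutive points exceeds $m^{-1/2}(\max\Lambda-\min\Lambda)$. For large $m$ this includes equally spaced grids and geometric grids with a fixed ratio of endpoints.

\begin{theorem}
\label{thm:dim}
Consider a sequence of triples $(p,\Lambda,B)$ with evenly spread grids, and put $d=\min(p,\log m)$. There is $c>0$, depending only on $\alpha$, for which the following hold.
\begin{itemize}
\item[(a)] If $d\to\infty$ and $d/B\to t\in(0,\infty)$, then $\liminf F(p,\Lambda,B)\ge\alpha+c\min(1,\sqrt t)$.
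\item[(b)] If $d/B\to\infty$, then $F(p,\Lambda,B)\to1$.
\end{itemize}
\end{theorem}

By Theorem~\ref{thm:upper}, the order in (a) is exact. Part (b) holds for every $\alpha$, so lowering the threshold in Step 4 by a constant factor does not restore control. In fact the replicate active sets do not contain enough information to locate a good model. Define a \emph{replicate rule} to be any rule, possibly randomized, that chooses a point of $\Lambda$ as a function of $n$, $\widehat A_0$ and the $Bm$ active sets computed in Step 3.

\begin{theorem}
\label{thm:any}
For every $\alpha,\varepsilon\in(0,1)$ there is $c>0$ with the following property. Let $\Lambda$ be evenly spread and $1\le B\le c\min(p,\log m)$. For every replicate rule $\widetilde\lambda$ there are a regular sequence with at most $p$ variables and a point $\lambda^*\in\Lambda$ such that
\[
\lim_{n\to\infty}E\,L(\lambda^*;\Y)<\alpha
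\qquad\text{and}\qquad
\limsup_{n\to\infty}E\,L(\widetilde\lambda;\Y)\ge1-\varepsilon .
\]
\end{theorem}

\subsection{Designs for which the Lasso is sign consistent}

The screening algorithm of \citet{hu2018} is analyzed under the assumption that the Lasso is selection consistent for some penalties. We now consider the classical setting in which that holds \citep{zhao2006}.
\begin{itemize}
\item[(C1)] The vector $\beta_0\ne0$ and the matrix $\Sigma=n^{-1}\X^\T\X$ do not depend on $n$, and $\Sigma$ is positive definite with condition number $\kappa$.
\item[(C2)] The vector $r=\Sigma_{A_0^cA_0}\Sigma_{A_0A_0}^{-1}\mathrm{sgn}(\beta_{0,A_0})$ satisfies $\|r\|_\infty\le1-\gamma$, where $\gamma\in(0,1]$.
\item[(C3)] The grid $\Lambda_n$ contains a point $\lambda_n^*$ with $\lambda_n^*\to0$ and $\sqrt n\lambda_n^*\to\infty$.
\end{itemize}

\begin{theorem}
\label{thm:irr}
\leavevmode
\begin{itemize}
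\item[(a)] Under (C1)--(C3), whatever the number of variables and grid points,
\[
\limsup_{n\to\infty}R_n\le\alpha+\left\{\frac{1+\log(1+4\kappa B/\gamma)}{2B}\right\}^{1/2}+\frac1B .
\]
\item[(b)] For every $\alpha,\varepsilon\in(0,1)$ there is $C$ such that, for every $B\ge1$, some correlation matrix $\Sigma$, vector $\beta_0$ and grids $\Lambda_n$ satisfy (C1)--(C3) with $\gamma=1/2$ and $\max(\kappa,p,m)\le e^{CB}$, and have $\liminf_n R_n\ge1-\varepsilon$.
\end{itemize}
\end{theorem}

Hence no fixed $B$ gives control even when the Lasso is sign consistent. For $\gamma=1/2$ and large $\kappa$, a large multiple of $\log\kappa$ replicates brings the FSR close to its target or below it, whereas a small multiple can leave it close to one.

\subsection{Construction of least favorable designs}

Theorems~\ref{thm:grid}--\ref{thm:any} rest on one construction, in which the Lasso evaluates a prescribed network of ramp functions at its own penalty. A \emph{network} with $N$ units is a list of functions
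\[
h_i(\lambda)=\Big\{c_i+\theta_i\lambda+\sum_{l<i}w_{il}h_l(\lambda)\Big\}_+,\qquad i=1,\ldots,N,
\]
such that none of the expressions in braces vanishes at a point of $\Lambda$. Its $N'$ outputs are linear combinations $u_k(\lambda)=\sum_{l\le N}w_{N+k,l}h_l(\lambda)$, $k=1,\ldots,N'$.

\begin{lemma}
\label{lem:net}
Fix $\Lambda$, $B$, a network, a number $z>0$, and integers $M\ge1$ and $J\ge2$. There is a regular sequence whose unimportant variables are $N$ units, $N'$ gates and $M$ copies, and whose important variables are $M$ originals, $J$ anchors and one hidden variable, with the following property. The sets $\widehat A(\lambda;\Y_b)$, for $\lambda\in\Lambda$ and $0\le b\le B$, converge jointly in distribution. The limit is described by independent standard normal variables $W_{bk}$:
\begin{itemize}
\item[(i)] every anchor is active and the hidden variable is inactive;
\item[(ii)] unit $i$ is active if and only if $h_i(\lambda)>0$, and gate $k$ is active if and only if $W_{bk}+u_k(\lambda)>0$;
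\item[(iii)] if $S_b(\lambda)=\sum_k\{W_{bk}+u_k(\lambda)\}_-$ is less than $z$, then all copies and no originals are active, and otherwise all originals and no copies are active.
\end{itemize}
\end{lemma}

An active gate absorbs the noise in its direction, while an inactive gate leaves that noise in the residual. The network thus decides, as a function of $\lambda$, which noise coordinates remain visible. Each copy differs from its original by a small multiple of the sum of the gate directions. The visible noise therefore exchanges $M$ important variables for $M$ unimportant ones at once.

\section{Illustrative example}
\label{sec:ex}

Take $\alpha=0.2$ and any grid of $m=100$ penalties. \citet{hu2018} use $B=20$ in their simulations. Since $\Pr\{\mathrm{Binomial}(20,0.42)\le4\}>0.034$ and $\kl(0.2,0.57)>(1+\log100)/20$, Theorems~\ref{thm:upper} and~\ref{thm:grid} give
\[
0.40<F(\infty,\Lambda,20)<0.57 .
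\]
The tuned model can therefore have twice the nominal FSR, although every label on the path is asymptotically unbiased. Their data analyses use $B=100$. Here $\Pr\{\mathrm{Binomial}(100,0.28)\le20\}>0.04$, and the same theorems give
\[
0.27<F(\infty,\Lambda,100)<0.36 .
\]
In both cases they also append a row permutation of the screened columns to the design. The lower bounds in Theorems~\ref{thm:grid}--\ref{thm:any} hold for that version too, by the remark after the proof of Lemma~\ref{lem:net}.

\section{Conclusion}
\label{sec:conc}

With consistent screening, one pseudo-variable replicate gives asymptotically unbiased labels. Choosing a model from those labels takes order $\min(p,\log m)$ replicates in the worst case on evenly spread grids, and order $\log\kappa$ under (C1)--(C3) with $\gamma=1/2$. Theorem~\ref{thm:upper} gives a simple prescription: with $B\ge(1+\log m)/(2\varepsilon^2)$, the FSR is at most $\alpha+\varepsilon$ plus the probability of a screening error.

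Two limits on the scope of these results should be noted. First, the designs of Lemma~\ref{lem:net} become singular as $n$ grows and have large coefficients, so they do not describe typical data. Second, the lower bounds concern what can be learned from the replicates. A procedure that trusts the screening step completely could compare $\widehat A(\lambda;\Y)$ with $\widehat A_0$ directly. We do not know whether a bound free of $p$ and $m$ holds for well-conditioned designs that violate (C2).

\section{Proof and Technical Details}
\label{sec:proofs}

Replacing $\widehat A_0$ by $A_0$ changes the FSR of any tuning rule by at most $\Pr(\widehat A_0\ne A_0)$. We make this replacement throughout.

\subsection{Proofs of Lemma~\ref{lem:rot} and Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:rot}]
Let $O_1,\ldots,O_B$ be independent and Haar distributed on the orthogonal maps that fix the range of $P$ pointwise. We may take $V=O_bV_0$ in replicate $b$, and then the new design is $O_b\X$. The Lasso for $(O_b\X,\Y)$ is the Lasso for $(\X,\Y_b)$ with $\Y_b=O_b^\T\Y$. Given $\Y$, the directions $U_1,\ldots,U_B$ are independent and uniform. Finally, $(I-P)\Y=(I-P)\epsilon$ is spherical normal on the range of $I-P$ and is independent of $P\Y$. Hence $U_0$ is uniform and independent of $T$.
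\end{proof}

Fix $p$ and let $n\to\infty$. Then $\|(I-P)\Y\|/\sqrt n\to1$ in probability. Writing each $U_b$ as a normalized Gaussian vector gives the following fact.
\begin{itemize}
\item[($*$)] The coordinates of $\Y_0,\ldots,\Y_B$ along any fixed number of orthonormal vectors in the range of $I-P$ converge jointly to independent standard normal variables.
\end{itemize}

\begin{lemma}
\label{lem:select}
Let $\ell_1,\ldots,\ell_B$ be independent and identically distributed in $[0,1]^m$ with mean $\mu$. Let $\widehat\mu$ be the largest $\mu_i$ among the indices with $B^{-1}\sum_b\ell_{bi}\le\alpha$, or zero if there are none. Then $E\widehat\mu\le q_\alpha\{(1+\log m)/B\}$.
\end{lemma}

\begin{proof}
Put $g(q)=\kl(\alpha,q)$ for $q>\alpha$ and $g(q)=0$ otherwise. This function is convex and nondecreasing. By \citet[Theorem 1]{hoeffding1963}, index $i$ qualifies with probability at most $e^{-Bg(\mu_i)}$. Hence $\Pr\{Bg(\widehat\mu)>x\}\le\min(1,me^{-x})$ for $x\ge0$. Integration and Jensen's inequality give $Bg(E\widehat\mu)\le1+\log m$.
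\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\mu_T(\lambda)=E\{L_0(\lambda)\mid T\}$. Given $T$, the curves $L_0,\ldots,L_B$ are independent and identically distributed. Thus $R_n=E\mu_T(\widehat\lambda)$, where the integrand is zero if nothing passes. Lemma~\ref{lem:select}, applied given $T$, proves the first bound.

For the second, note that $R_n\le\alpha+E\max_\lambda|\bar p(\lambda)-\mu_T(\lambda)|$. We count pieces as in \citet{balcan2023}. For a given response and sign vector, the optimality conditions are linear in $(\beta,\lambda)$, so that sign vector occurs on an interval of penalties. Hence $L(\cdot\,;y)$ is constant on each of at most $3^p$ intervals. For $k$ responses, the vector $\{L(\lambda;y_i)\}_{i\le k}$ then takes at most $k3^p$ values. If the subgraphs of the functions $L(\lambda;\cdot)$ shatter $k$ points, then $2^k\le k3^p$, which forces $k\le4p$.

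For a class of $[0,1]$-valued functions whose subgraphs have VC dimension at most $k$, the expected uniform deviation of a mean of $B$ independent observations is at most a universal constant times $\sqrt{k/B}$ \citep[Theorems 2.6.7 and 2.14.1]{vdv1996}. Apply this given $T$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:net}}

Divide $\X$ and $\Y$ by $\sqrt n$, so that the columns $x_j$ are unit vectors and the noise has standard deviation $\sigma=n^{-1/2}$. A coefficient vector with residual $\rho$ solves the Lasso if the score $\langle x_j,\rho\rangle$ equals $\lambda$ for each positive coefficient, and all other coefficients are zero with scores in $[-\lambda,\lambda]$.

\medskip\noindent\emph{The design.}
Choose orthonormal vectors
\[
o_1,\ldots,o_J,\quad e_1,\ldots,e_{N+N'},\quad f_1,\ldots,f_M,\quad f'_1,\ldots,f'_M,\quad e_*,
\]
all orthogonal to the vector of ones. Give gate $k$ the index $i=N+k$. For $i>N$ put $c_i=\theta_i=0$ and $w_{ki}=0$ for all $k$. Let $\eta=\sigma^{1/(N+1)}$ and $\ell_i=\min(i,N+1)$.

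The anchors are the columns $o_1,\ldots,o_J$. To each unit, gate, original and copy, attach a vector $a$ and a number $r$:
\begin{align*}
\text{unit or gate } i:&\quad a=e_i-\sum_{k>i}w_{ki}\eta^{\ell_k-\ell_i}e_k, & r&=1+\eta^{\ell_i}\theta_i/2;\\
\text{original } j:&\quad a=f_j, & r&=1;\\
\text{copy } j:&\quad a=f_j+\sigma^2\sum_{i>N}e_i+\sigma^3f_j', & r&=1.
\end{align*}
Its column is $a/2+\xi o_1+\xi'o_2$, where $\xi+\xi'=r$ and $\xi^2+\xi'^2=1-\|a\|^2/4$. Every nonzero term in the sum over $k>i$ has $\ell_k>\ell_i$, so $\|a\|\to1$ and $r\to1$ in all cases. Thus $r^2/2<1-\|a\|^2/4$ for large $n$, the two equations have a real solution, and the column has unit norm.

The mean response will be
\[
\bar y=D\sum_{j\le J}o_j+\sum_{i\le N}\eta^ic_ie_i+\sum_{j\le M}(f_j+zf_j')+e_*,
\qquad D=\max\Lambda+2M+1 .
\]
The columns defined so far, together with $\bar y$, are linearly independent. To see this, inspect in turn the coordinates along $e_*$, the $f'_j$, the $f_j$, $e_1,e_2,\ldots$, and the $o_j$. Choose $t=t_n\to\infty$ so that the matrix formed by these vectors has smallest singular value at least $1/t$.

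Give $o_1$ the true coefficient $-t^2$, give $o_2$ the coefficient $t^2$, and give the other anchors and the originals the coefficient $t$. Units, gates and copies have coefficient zero. Define the hidden column and its coefficient by
\[
\beta_*x_*=\bar y-\sum_{j\ne *}\beta_jx_j,\qquad \|x_*\|=1,\quad\beta_*>0 .
\]
The mean response is then $\bar y$. The right side equals $t^2(o_1-o_2)+O(t)$, so
\begin{equation}
\label{eq:hidden}
\|x_*-(o_1-o_2)/\sqrt2\|\to0 .
\end{equation}

\medskip\noindent\emph{Regularity.}
Only $x_*$ has a component along $e_*$, so (R1) holds. For any coefficient vector $\beta'$, put $\vartheta=\beta'_*/\beta_*$. Then
\[
\bar y-\sum_j\beta'_jx_j=(1-\vartheta)\bar y+\sum_{j\ne*}(\vartheta\beta_j-\beta'_j)x_j .
\]
The $e_*$ coordinate shows that this vector has norm at least $|1-\vartheta|$, which equals one if $\beta'_*=0$. If $\beta'_j=0$ for another important $j$, the norm is also at least $|\vartheta\beta_j|/t\ge|\vartheta|$. Hence (R2) holds with $c=1/2$.

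\medskip\noindent\emph{The active set.}
Fix $\lambda\in\Lambda$. Consider deterministic responses $\bar y+\sigma\epsilon$ for which the coordinates of $\epsilon$ along the chosen orthonormal vectors converge. Let $W_k$ be the limit along $e_{N+k}$. Suppose that $W_k+u_k(\lambda)\ne0$ for all $k$, and that $S=\sum_k\{W_k+u_k(\lambda)\}_-\ne z$. We show that for large $n$ the active set is the one described in (i)--(iii).

Give unit or gate $i$ the coefficient $2\eta^{\ell_i}g_i$, with $g_i=0$ if it is to be inactive. In the $j$th pair of an original and its copy, give the member that is to be active the coefficient $2y_j$, and give the other zero. Give the hidden variable zero. Choose the anchor coefficients so that $\langle o_j,\rho\rangle=\lambda$ for every $j$. The score of a unit, gate, original or copy is then $\lambda+\Delta/2$, where
\[
\Delta=\langle a,\rho\rangle+2\lambda(r-1).
\]
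We need $\Delta=0$ for the active variables and $-4\lambda\le\Delta\le0$ for the others.

In the next display, $o(1)$ denotes an affine function of $(g,y)$ whose coefficients tend to zero, and $W_{i-N}$ is read as zero for $i\le N$. Substitution gives
\begin{align}
\eta^{-\ell_i}\langle e_i,\rho\rangle&=c_i+W_{i-N}+\sum_{l<i}w_{il}g_l-g_i+o(1),\label{eq:res}\\
\eta^{-\ell_i}\Delta_i&=\eta^{-\ell_i}\langle e_i,\rho\rangle+\theta_i\lambda-\sum_{k>i}w_{ki}\eta^{2(\ell_k-\ell_i)}\eta^{-\ell_k}\langle e_k,\rho\rangle\notag\\
&=c_i+\theta_i\lambda+W_{i-N}+\sum_{l<i}w_{il}g_l-g_i+o(1).\label{eq:delta}
\end{align}
For either member of pair $j$, $\Delta=1-y_j+o(1)$.

The rescaled equations $\Delta=0$ for the proposed active set therefore converge to a triangular linear system with diagonal entries $-1$. For large $n$ they have a solution, and it converges to the solution of the limiting system. That is, $g_i\to h_i(\lambda)$ for units, $g_{N+k}\to\{W_k+u_k(\lambda)\}_+$ for gates, and $y_j\to1$. All these proposed active coefficients are eventually positive. Their sum tends to $2M$ and $|\xi|,|\xi'|\le1$, so each anchor coefficient is at least $D-\lambda-2M+o(1)>0$.

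It remains to check the inactive variables. For an inactive unit or gate, \eqref{eq:delta} has a finite and strictly negative limit, so $-4\lambda<\Delta_i<0$ eventually. By \eqref{eq:res}, $\sigma^{-1}\langle e_{N+k},\rho\rangle\to-\{W_k+u_k(\lambda)\}_-$. Also $\langle f_j',\rho\rangle\to z$. Therefore
\[
\Delta_{\text{copy }j}-\Delta_{\text{original }j}
=\sigma^2\sum_{i>N}\langle e_i,\rho\rangle+\sigma^3\langle f'_j,\rho\rangle
=\sigma^3\{z-S+o(1)\}.
\]
The active member has $\Delta=0$, and it is the copy exactly when $S<z$. Hence the inactive member eventually has $-4\lambda<\Delta<0$. Finally, the score of the hidden variable tends to zero by \eqref{eq:hidden}, because $\langle o_1-o_2,\rho\rangle=0$ and $\rho$ has bounded coordinates along the chosen vectors. This verifies all the optimality conditions.

\medskip\noindent\emph{Convergence in distribution.}
The active sets depend on the noise in $\Y_0,\ldots,\Y_B$ only through its coordinates along the chosen vectors. Each coordinate is standard normal, so the array is tight. The gate directions are orthogonal to every important column, so by ($*$) the gate coordinates converge to independent standard normal variables. Almost surely their limits satisfy $W_{bk}+u_k(\lambda)\ne0$ and, as $z>0$, also $S_b(\lambda)\ne z$. Every subsequence has a further subsequence along which the whole array converges in distribution. Skorokhod's representation and the preceding step identify the limit of the active sets along it. \qed

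\begin{remark}
Suppose that row-permuted versions $\Pi x_j$ of the screened columns are appended in Step 3. Let $\rho$ be the residual of a replicate fit without them, so that $\|\rho\|=O_P(1)$ and $\rho$ is independent of $\Pi$. Since $x_j$ is a centered unit vector, $E(\langle\Pi x_j,\rho\rangle^2\mid\rho)\le\|\rho\|^2/(n-1)$. With probability tending to one, all these scores are smaller than $\min\Lambda$ in absolute value. The appended columns are then inactive and no fit changes.
\end{remark}

The active sets take finitely many values, so the convergence in Lemma~\ref{lem:net} holds in total variation. We may therefore compute limiting error rates of replicate rules, and of the rule in Step 4, in the limit model. There the chosen penalty is independent of $L_0$. Let $I_b(\lambda)$ be the indicator of $S_b(\lambda)<z$, and let $H_b(\lambda)$ be the number of active units and gates. Then
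\begin{equation}
\label{eq:loss}
L_b(\lambda)=\frac{H_b(\lambda)+MI_b(\lambda)}{H_b(\lambda)+M+J}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:grid}}

Let $\lambda_1,\ldots,\lambda_m$ be the grid points, and let $\delta>0$ be smaller than every gap. Use the constant unit $1$ and the units $(\lambda-\lambda_k-\delta)_+$ and $(\lambda_k-\delta-\lambda)_+$ for $k\le m$. Take $z=1$ and
\[
u_k(\lambda)=\Phi^{-1}(q)-1+\Gamma\{(\lambda-\lambda_k-\delta)_++(\lambda_k-\delta-\lambda)_+\}.
\]
With probability tending to one as $\Gamma\to\infty$, only gate $k$ can contribute to $S_b(\lambda_k)$, for all $b$ and $k$. On that event $I_b(\lambda_k)$ is the indicator of $W_{bk}>-\Phi^{-1}(q)$. These indicators are independent Bernoulli$(q)$ variables.

Take $J\ge(3m+1)/\alpha$, so that $H_b\le\alpha J$. By \eqref{eq:loss},
\[
\frac{MI_b}{M+J}\le L_b\le\frac{\alpha J+MI_b}{M+J}.
\]
Thus $\lambda_k$ passes whenever $\sum_{b=1}^BI_b(\lambda_k)\le\alpha B$. Using the independence of $\widehat\lambda$ and $L_0$, and letting $\Gamma\to\infty$, we obtain
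\[
F(\infty,\Lambda,B)\ge\frac{Mq}{M+J}\left[1-\Pr\{\mathrm{Binomial}(B,q)>\alpha B\}^m\right].
\]
Letting $M\to\infty$ proves the first claim.

For $\alpha<q<q_\alpha(t)$, Stirling's formula gives $\Pr\{\mathrm{Binomial}(B,q)\le\alpha B\}\ge e^{-B\kl(\alpha,q)-o(B)}$. The product of this probability and $m$ diverges, so $\liminf F\ge q$. Theorem~\ref{thm:upper} gives $\limsup F\le q_\alpha(t)$. \qed

\subsection{Proofs of Theorems~\ref{thm:dim} and~\ref{thm:any}}

Both proofs use one network. Put
\[
\nu=\lceil8/\alpha\rceil,\qquad K=\lfloor d/(2\nu+8)\rfloor,\qquad M=\nu K,\qquad J=2,
\]
where $d=\min(p,\log m)$ is large. Enlarge $[\min\Lambda,\max\Lambda]$ slightly and divide it into $2^K$ equal cells, in such a way that no grid point lies on a cell boundary. Since $2^K\le\sqrt m$ and the grid is evenly spread, every cell contains a grid point.

Let $t_1(\lambda)$ map the enlarged interval affinely onto $[-1,1]$, and put
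\[
t_{k+1}=2|t_k|-1=2(t_k)_++2(t_k)_--1 .
\]
By induction, $t_k$ maps each of $2^{k-1}$ equal subintervals affinely onto $[-1,1]$. Hence $s(\lambda)=(\mathrm{sgn}\,t_1,\ldots,\mathrm{sgn}\,t_K)$ is constant on each open cell and takes every value in $\{-1,1\}^K$ on $\Lambda$.

The units are the constant $1$ and $(t_k)_\pm$ for $k\le K$. There are $2K$ gates, indexed by $(k,\pm)$, with outputs $u_{k,\pm}=\Gamma\,(t_k)_\mp$. The total number of variables is $4K+2M+4\le p$. At $\lambda$, gate $(k,s_k(\lambda))$ has output zero. The other $K$ gates are active for all $b$ and $\lambda$, with probability tending to one as $\Gamma\to\infty$. Since $\Gamma$ is arbitrary, we may work in the model in which they are always active. There
\[
S_b(\lambda)=\sum_{k\le K}\{W_{b,k,s_k(\lambda)}\}_-,\qquad
H_b(\lambda)=2K+1+|\{k:W_{b,k,s_k(\lambda)}>0\}| .
\]
As $H_b\le4K\le\alpha M/2$, equation \eqref{eq:loss} gives
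\begin{equation}
\label{eq:sandwich}
(1-2/M)I_b\le L_b\le\alpha/2+I_b .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
The negative part of a standard normal variable has mean $(2\pi)^{-1/2}$ and variance $v=(\pi-1)/(2\pi)$. Fix $x\in\mathbb R$, and take $z=K(2\pi)^{-1/2}+x\sqrt{Kv}$, which is positive for large $K$. Put $a=5/(5+2\nu)<\alpha$. Whenever $H_b/K\to5/2$ in probability, \eqref{eq:loss} gives $L_b=a+(1-a)I_b+o_P(1)$.

The law of $L_0(\lambda)$ is the same at every grid point. By the law of large numbers and the central limit theorem, its mean tends to $a+(1-a)\Phi(x)$. Hence
\begin{equation}
\label{eq:key}
\liminf F\ge a+(1-a)\Phi(x)\quad\text{provided that}\quad\Pr(\text{some }\lambda\text{ passes})\to1 .
\end{equation}

We find a passing point by a majority vote, a device used for the binary perceptron by \citet{kim1998}. For each $k$, let $\check s_k$ be the sign that minimizes $\sum_{b=1}^BW_{b,k,\pm}$. Choose $\check\lambda\in\Lambda$ with $s(\check\lambda)=\check s$. For each $b\ge1$, the variables $W_{b,k,\check s_k}$, $k\le K$, are independent with density
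\[
2\phi(w)\,\Phi\big(-w/\sqrt{2B-1}\big)\le2\phi(w).
\]
Integration by parts shows that their negative parts have mean $(2\pi)^{-1/2}\{1+(2B)^{-1/2}\}$. Therefore
\begin{equation}
\label{eq:shift}
\frac{z-ES_b(\check\lambda)}{\sqrt{Kv}}=x-\left\{\frac{K}{2(\pi-1)B}\right\}^{1/2}.
\end{equation}

For (b), the right side of \eqref{eq:shift} tends to $-\infty$, while $\mathrm{Var}\,S_b(\check\lambda)\le K$. Chebyshev's inequality gives $EI_b(\check\lambda)\to0$. By \eqref{eq:sandwich} and Markov's inequality, $\check\lambda$ passes with probability tending to one. Now let $x\to\infty$ in \eqref{eq:key}.

For (a), we have $B\to\infty$, and the right side of \eqref{eq:shift} tends to $x-c_0\sqrt t$, where $c_0=\{2(\pi-1)(2\nu+8)\}^{-1/2}$. The density above converges to $\phi$ and is dominated by $2\phi$. Thus $H_b(\check\lambda)/K\to5/2$ in probability, and Lyapunov's central limit theorem gives
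\[
E\bar p(\check\lambda)\to a+(1-a)\Phi(x-c_0\sqrt t).
\]
Define $x_0$ by $a+(1-a)\Phi(x_0)=\alpha$, and take any $x<x_0+c_0\sqrt t$. Then $\limsup E\min_\lambda\bar p(\lambda)<\alpha$. Changing one replicate changes $\min_\lambda\bar p(\lambda)$ by at most $1/B$, so its variance is at most $1/B$ by the Efron--Stein inequality. Hence some point passes with probability tending to one. By \eqref{eq:key},
\[
\liminf F\ge a+(1-a)\Phi(x_0+c_0\sqrt t)\ge\alpha+c\min(1,\sqrt t). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
We use Assouad's device of averaging over a hypercube. For $s^*\in\{-1,1\}^K$, use the constant unit to change the outputs to
\[
u_{k,\pm}=\Gamma\,(t_k)_\mp\mp\tau s_k^*,\qquad \tau=C_0/\sqrt K,
\]
where $C_0$ is chosen below. This replaces $W_{b,k,\pm}$ by $Z_{b,k,\pm}=W_{b,k,\pm}\mp\tau s^*_k$ in the limit model, and \eqref{eq:sandwich} still holds. The replicate active sets are a function of $Z=(Z_{b,k,\pm})_{b\ge1}$, and this function does not depend on $s^*$. Neither does the index set $A_0$.

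For standard normal $W$ we have $E(W-\tau)_--E(W+\tau)_-=\tau$. Let $\bar g$ be the average of these two expectations. Then
\[
ES_0(\lambda)=K\bar g+\tfrac12\tau\langle s(\lambda),s^*\rangle,\qquad \mathrm{Var}\,S_0(\lambda)\le K .
\]
Take $z=K\bar g+K\tau/4$. By Chebyshev's inequality, $EI_0(\lambda)\le16/C_0^2$ if $s(\lambda)=s^*$, and $EI_0(\lambda)\ge1-64/C_0^2$ if $\langle s(\lambda),s^*\rangle\le K/4$. Choose $C_0$ so that $64/C_0^2\le\min(\alpha,\varepsilon/4)$. By \eqref{eq:sandwich}, a point $\lambda^*$ with $s(\lambda^*)=s^*$ has FSR at most $3\alpha/4$.

Now draw $s^*$ uniformly. Given $Z$, its coordinates are independent, with means $\mu_k$, say. The quantity $E|\mu_k|$ is the total variation distance between the laws of $(Z_{b,k,\pm})_{b\ge1}$ under $s^*_k=1$ and $s_k^*=-1$. These are normal laws with identity covariance whose means are $2\tau\sqrt{2B}$ apart, so $E|\mu_k|\le2\tau\sqrt B$. Given $Z$, the choice $\widetilde\lambda$ is independent of $s^*$. Consequently
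\[
E|\langle s(\widetilde\lambda),s^*\rangle|\le\sum_kE|\mu_k|+\sqrt K\le2C_0\sqrt{KB}+\sqrt K .
\]
By Markov's inequality and \eqref{eq:sandwich}, the FSR of the rule, averaged over $s^*$, is at least
\[
1-\frac2M-\frac\varepsilon4-8C_0\sqrt{\frac BK}-\frac4{\sqrt K}.
\]
If $1\le B\le cd$ with $c$ small, then $K$ is large and $B/K$ is small, so this exceeds $1-\varepsilon/2$.

Fix $\Gamma$ so large that passing to $\Gamma=\infty$ changes the law of the active sets by less than $\min(\alpha,\varepsilon)/4$ in total variation, for every $s^*$. The average FSR over the $2^K$ regular sequences then has lower limit at least $1-\varepsilon$. One of them therefore has upper limit at least $1-\varepsilon$, and its limiting FSR at $\lambda^*$ is less than $\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:irr}}

We first eliminate the important variables. Let $s=|A_0|$ and $p_0=p-s$. Let $G$ be the Schur complement of $\Sigma_{A_0A_0}$ in $\Sigma$; its condition number is at most $\kappa$. For $W\in\mathbb R^{p_0}$, let $V(\lambda;W)$ be the size of the support of the minimizer of
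\begin{equation}
\label{eq:reduced}
\tfrac12\beta^\T G\beta-W^\T\beta+\lambda(\|\beta\|_1-r^\T\beta).
\end{equation}
Put $W_b=n^{-1/2}\X_{A_0^c}^\T(I-P)\Y_b\sim N(0,G)$ and $\psi(k)=k/(s+k)$.

The optimality conditions show that the Lasso estimate for each $\Y_b$ is within $O_P(n^{-1/2}+\lambda_n^*)$ of $\beta_0$, uniformly in $\lambda\le\lambda_n^*$. With probability tending to one, all important variables are therefore active with the correct signs on that range. Eliminating them from the optimality conditions gives
\begin{equation}
\label{eq:psi}
L_b(\lambda)=\psi\{V(\sqrt n\lambda;W_b)\},\qquad\lambda\le\lambda_n^*,\quad 0\le b\le B .
\end{equation}
By (C2) and (C3), $V(\sqrt n\lambda_n^*;W_b)=0$ with probability tending to one. Then $\lambda^*_n$ passes and $\widehat\lambda\le\lambda_n^*$. We may thus define $L_b$ by \eqref{eq:psi} on the whole grid, at a cost of $o(1)$ in $R_n$.

The next lemma bounds the oscillation of $V$. Its proof is a Kac--Rice calculation, with the change of variables that underlies the density formulas of \citet{zhou2014}.

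\begin{lemma}
\label{lem:cross}
Let $W\sim N(0,G)$ and $1\le k\le p_0$. Let $N_k$ be the number of times that the indicator of $V(\lambda;W)\ge k$ changes as $\lambda$ ranges over $(0,\infty)$. Under (C1) and (C2), $EN_k\le4\kappa/\gamma$.
\end{lemma}

\begin{proof}
Rescaling $(G,W)$ only reparametrizes $\lambda$, so assume that the eigenvalues of $G$ lie in $[1/\kappa,1]$. Fix a support $A$ and signs on $A$, and let $Q$ be the diagonal matrix of those signs. Put $H=QG_{AA}Q$, $\zeta=\mathbf 1-Qr_A$ and $v=H^{-1}\zeta$. The entries of $\zeta$ lie in $[\gamma,2]$. This pattern is optimal at $\lambda$ exactly when
\[
x(\lambda)=H^{-1}QW_A-\lambda v
\]
has positive entries and the scores outside $A$ lie in $[-\lambda,\lambda]$. Those scores equal $W_{A^c}-G_{A^cA}G_{AA}^{-1}W_A$ plus $\lambda$ times a fixed vector. They are independent of $W_A$; let $\varpi(\lambda)$ be the probability that they lie in $[-\lambda,\lambda]$.

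If two of these constraints are tight at the same $\lambda>0$, then a nondegenerate bivariate normal vector lies on a fixed line, which has probability zero. Almost surely, therefore, variables enter and leave one at a time. Also $V=0$ for large $\lambda$ and, almost surely, $V=p_0$ for small $\lambda$. As $\lambda$ decreases, the steps from $k-1$ to $k$ thus outnumber the steps from $k$ to $k-1$ by exactly one.

Let $|A|=k$, and let $\phi_H$ be the $N(0,H)$ density. The probability of the pattern at $\lambda$ is
\[
P_\lambda=\varpi(\lambda)\det(H)\int_{x>0}\phi_H(Hx+\lambda\zeta)\,dx .
\]
Given the pattern, $x$ has density proportional to $\exp(-x^\T Hx/2-\lambda\zeta^\T x)$ on the positive orthant. Let $f_j=f_j(\lambda)$ be the marginal density of $x_j$ at zero.

A step between this pattern and the one with $j$ deleted occurs when $x_j(\lambda)=0$ and all other constraints hold. On the face $x_j=0$, the map $(x_{-j},\lambda)\mapsto QW_A=H(x+\lambda v)$ has Jacobian $\det(H)|v_j|$. The step therefore has probability $|v_j|\int_0^\infty P_\lambda f_j\,d\lambda$. As $\lambda$ decreases it is an entry if $v_j>0$ and an exit if $v_j<0$. Summing over patterns of size $k$ gives
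\begin{equation}
\label{eq:flux}
EN_k=\sum_{A,Q}\int_0^\infty P_\lambda\sum_j|v_j|f_j\,d\lambda,\qquad
1=\sum_{A,Q}\int_0^\infty P_\lambda\,v^\T f\,d\lambda .
\end{equation}

We compare the integrands, with expectations taken under the density on the orthant. Integration by parts gives
\[
f=E(Hx)+\lambda\zeta,\qquad E\{x_j(Hx+\lambda\zeta)_j\}=1 .
\]
Summing the second identity gives $E\|Hx\|^2\le E(x^\T Hx)\le k$. With $\omega=\lambda\|\zeta\|/\sqrt k$, it follows that
\[
\sum_j|v_j|f_j\le\|v\|\,\|f\|\le\kappa\sqrt k\,\|\zeta\|(1+\omega).
\]
Each $x_j$ is nonnegative with a log-concave density. It has increasing failure rate, so $Ex_j^2\le2(Ex_j)^2$ \citep{barlow1975}. The second identity and the Cauchy--Schwarz inequality give
\[
1/Ex_j\le\{2E(Hx)_j^2\}^{1/2}+\lambda\zeta_j .
\]
The right sides sum to at most $k(\sqrt2+\omega)$, so $\sum_jEx_j\ge k/(\sqrt2+\omega)$. Using $\|\zeta\|\le2\sqrt k$, we obtain
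\[
v^\T f=\zeta^\T Ex+\lambda\zeta^\T H^{-1}\zeta
\ge\frac\gamma2\sqrt k\,\|\zeta\|\left(\frac1{\sqrt2+\omega}+\omega\right)
\ge\frac\gamma4\sqrt k\,\|\zeta\|(1+\omega).
\]
The first integrand in \eqref{eq:flux} is thus at most $4\kappa/\gamma$ times the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:irr}(a)]
The count $N_k$ is unchanged when $W$ is multiplied by a positive number. For $W=W_b$ it depends only on $U_b$, so it is independent of $T$. Order the grid, and put $\delta_i=E\{|L_0(\lambda_{i+1})-L_0(\lambda_i)|\mid T\}$. By Lemma~\ref{lem:cross},
\[
\sum_i\delta_i\le\sum_k\{\psi(k)-\psi(k-1)\}EN_k\le4\kappa/\gamma .
\]
Group the grid points according to the value of $\lfloor B\sum_{l<i}\delta_l\rfloor$. There are at most $1+4\kappa B/\gamma$ groups. Let $\ell_{bg}$ be the minimum of $L_b$ over group $g$. For $\lambda$ in that group, $E\{L_0(\lambda)\mid T\}\le E(\ell_{0g}\mid T)+1/B$. If such a $\lambda$ passes, then $B^{-1}\sum_{b=1}^B\ell_{bg}\le\alpha$. Apply Lemma~\ref{lem:select} to the group minima, given $T$, and use Pinsker's inequality.
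\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:irr}(b)]
It suffices to obtain $1-9\varepsilon$ for small $\varepsilon$. Fix $s\ge2$ with $\psi(1)\le\alpha$ and $D\ge2$ with $\psi(D)\ge1-\varepsilon$. All constants below depend only on $\alpha$ and $\varepsilon$.

\medskip\noindent\emph{The design.}
Let $a_1,\ldots,a_{p_0}$ be unit vectors in $\mathbb R^D$, of which the first $D$ form the standard basis. Fix a unit vector $u\in\mathbb R^D$ and $\delta\in(0,1)$. Put $\tilde a_j=(a_j,\delta e_j)\in\mathbb R^{D+p_0}$, where the $e_j$ form the standard basis of $\mathbb R^{p_0}$. The important variables are orthonormal vectors $o_1,\ldots,o_s$, orthogonal to this space, each with coefficient one. Unimportant variable $j$ is the unit vector
\[
\tilde a_j/2+\xi_jo_1+\xi_j'o_2,\qquad\xi_j+\xi_j'=\langle a_j,u\rangle/2,\quad\xi_j^2+\xi_j'^2=1-(1+\delta^2)/4 .
\]
Let $\Sigma$ be the Gram matrix of these vectors. Then $r_j=\langle a_j,u\rangle/2$, so (C2) holds with $\gamma=1/2$. If a linear combination of the vectors has norm one, its unimportant coefficients have norm at most $2/\delta$, and its important coefficients have norm at most $1+2\sqrt{p_0}/\delta$. Hence $\kappa\le Cp^2/\delta^2$.

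By \eqref{eq:reduced} and ($*$), in the limit $V(\lambda;W_b)$ is the support size of the minimizer of
\[
\tfrac12\Big\|(w_b+\lambda u,\,w_b')-\sum_j\beta_j\tilde a_j\Big\|^2+2\lambda\|\beta\|_1 ,
\]
where the $(w_b,w_b')$ are independent standard normal vectors in $\mathbb R^{D+p_0}$. The support is locally constant for almost every response, so we may compute in this limit. Put $\lambda_i=\varepsilon(1+i/m_0)/2$ for $i\le m_0$, and let $\Lambda_n$ consist of $n^{-1/4}$ and the points $\lambda_i/\sqrt n$. Write $y_{bi}=w_b+\lambda_iu$, $\varrho_b=1+\|w_b\|$ and $Q_{bi}=\|(y_{bi},w_b')\|$.

\medskip\noindent\emph{Every $\lambda_i$ has a large FSR.}
The fitted vector is Lipschitz in the response, and its Jacobian is almost everywhere the projection onto the active columns \citep{zou2007}. The first $D$ diagonal entries of that projection sum to at most $\min(V,D)$. Let $(\rho,\rho')$ be the residual for $b=0$; its norm is at most $Q_{0i}$. The optimality conditions for $j\le D$ give $|\rho_j|\le2\lambda_i+\delta Q_{0i}$. By Stein's identity,
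\[
E\min(V,D)\ge E\langle w_0,y_{0i}-\rho\rangle\ge D\{1-2\varepsilon-\delta(D+p_0+1)^{1/2}\}.
\]
Since $\psi(V)\ge\min(V,D)/(s+D)$, the FSR at every $\lambda_i$ is at least $1-4\varepsilon$ provided that
\begin{equation}
\label{eq:small}
\delta(D+p_0+1)^{1/2}\le\varepsilon .
\end{equation}

\medskip\noindent\emph{A sufficient condition for $V\le1$.}
Angles below are between lines through the origin. Fix a small $h>0$. Let $\mathcal E_{bi}$ be the event that exactly one $a_j$ lies within angle $h$ of $y_{bi}$, and that this $a_j$ lies within angle $\varepsilon h/(12\varrho_b)$ of $y_{bi}$.

On this event, fit the Lasso with $\tilde a_j$ alone. The first block of the residual is $ta_j+y_\perp$, where $|t|\le2\lambda_i+\delta Q_{bi}$, $y_\perp$ is orthogonal to $a_j$, and $\|y_\perp\|\le\varepsilon h/12$. Any other $a_l$ makes an angle $\theta\in[h/2,\pi/2]$ with $a_j$. Since $1-\cos\theta\ge\theta^2/3$ and $2\lambda_i\ge\varepsilon$, its absolute score is at most
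\[
2\lambda_i\cos\theta+\frac{\varepsilon h}{12}\sin\theta+2\delta Q_{bi}
\le2\lambda_i-\frac{\varepsilon h^2}{24}+2\delta Q_{bi}.
\]
Thus $\mathcal E_{bi}$ and $\delta Q_{bi}\le\varepsilon h^2/48$ imply $V(\lambda_i;W_b)\le1$. If both hold for all $b=1,\ldots,B$, then $\lambda_i$ passes.

\medskip\noindent\emph{Choice of the vectors.}
Let the lines spanned by $a_j$, $j>D$, form a uniform Poisson process with one expected point in each cap of radius $h$. By Markov's inequality, $\sum_{b=1}^B\varrho_b\le C_1B$ with probability at least $1-\varepsilon$. In that case $\prod_{b=1}^B\varrho_b\le C_1^B$.

Consider the $Bm_0$ caps of radius $h$ around the $y_{bi}$, $b\ge1$. The direction of each $y_{bi}$ has a bounded density. A given cap therefore meets a coordinate axis, or a given cap from another replicate, with probability at most $Ch$. Within one replicate, for $i\ne l$,
\[
\sin\angle(y_{bi},y_{bl})\ge\frac{\varepsilon\|w_b\|\sin\angle(w_b,u)}{2m_0\varrho_b^2}.
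\]
The direction of $w_b$ is uniform and independent of its norm, and $E(\varrho_b^2/\|w_b\|)<\infty$ because $D\ge2$. Hence these two caps meet with probability at most $Cm_0h$. Take $h=c_1/(Bm_0)^3$ with $c_1$ small. With probability at least $1-\varepsilon$, all the caps are then disjoint and miss the axes.

Condition on vectors $w_b$ with both of these properties. The events $\mathcal E_{bi}$ are now independent. For $t\le1$, a cap of radius $th$ has at least $t^{D-1}$ times the measure of a cap of radius $h$. Therefore
\[
\Pr(\mathcal E_{bi})\ge e^{-1}\{\varepsilon/(12\varrho_b)\}^{D-1},\qquad
\Pr\Big(\bigcap_{b=1}^B\mathcal E_{bi}\Big)\ge C_2^{-B}.
\]
With $m_0=\lceil C_2^B/\varepsilon\rceil$, the intersection occurs for some $i$ with probability at least $1-e^{-1/\varepsilon}\ge1-\varepsilon$.

Two more applications of Markov's inequality show that, with probability at least $1-2\varepsilon$, we have $p_0\le C_3h^{1-D}$ and $\max_{b,i}Q_{bi}^2\le C_4Bh^{1-D}$. Take $\delta=c_2B^{-1/2}h^{(D+3)/2}$ with $c_2$ small. The first of these bounds then gives \eqref{eq:small}, and the second gives $\delta Q_{bi}\le\varepsilon h^2/48$.

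Altogether, with probability at least $1-5\varepsilon$, we have $p_0\le C_3h^{1-D}$ and some $\lambda_i$ passes. By Fubini's theorem there is a fixed choice of the $a_j$, with $p_0\le C_3h^{1-D}$, for which some $\lambda_i$ passes with probability at least $1-5\varepsilon$. When that happens, $\sqrt n\,\widehat\lambda$ is one of the $\lambda_i$. In the limit it is independent of $W_0$, so
\[
\liminf_{n\to\infty}R_n\ge(1-4\varepsilon)(1-5\varepsilon)\ge1-9\varepsilon .
\]
Finally, $m_0$, $1/h$, $p_0$, $1/\delta$ and hence $\kappa$ are all at most $e^{CB}$.
\end{proof}

\end{document}
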